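\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}

\title{Parallel comparison sorting with few synchronization steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines how many synchronization steps are needed to sort $n$ keys in parallel when only comparisons are charged. In the phase between two such steps, each processor chooses its comparisons adaptively, as in a binary search, but does not see the results of the others. For randomized algorithms, a simple recurrence gives the best running time to within a polylogarithmic factor, for every number of processors and of synchronization steps.

With $p\leq n$ processors and optimal time $O(T)$, $T=(n/p)\log n$, the number of phases that is necessary and sufficient is $\log_\varphi(\log n/\log T)\pm O(1)$, where $\varphi$ is the golden ratio. For deterministic algorithms it is $\Theta(\log n/\log(2n/p))$. For $p=n$ this is about $1.44\log\log n$ against $\Theta(\log n)$. An exponential gap remains on a concurrent-write, shared-memory machine with all operations charged, if polylogarithmic time is allowed and the output is a search tree.
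\end{abstract}

\section{Introduction}

Two ordered sequences can be merged by $p$ processors in $O(n/p+\log n)$ time with a single synchronization step, as shown by Tr\"aff~\cite{Traff12}, and even with none~\cite{SiebertTraff14}. The reason is that a processor can carry out a whole binary search without hearing from the others. The resulting merge sort synchronizes $\Theta(\log p)$ times. Goodrich~\cite{Goodrich99}, building on~\cite{Cole88}, sorts deterministically in $O((n/p)\log n)$ time with $O(\log n/\log(2n/p))$ communication rounds on a BSP with $p\leq n$ processors. His matching lower bound rests on the limited number of messages per round, and says nothing about the comparisons.

This note asks how much synchronization the comparisons themselves require. Processors work in phases separated by barriers, as in~\cite{Gibbons89} (see also~\cite{Behnezhad19}), and everything except comparing is free, as in~\cite{Valiant75}. The lower bounds therefore hold on any machine that accesses keys only by comparisons and passes information between processors only at barriers. The main result is a lower bound for randomized algorithms, together with a sample sort that matches it to within a polylogarithmic factor in time. For $p=n$, an upper bound of $O(\log\log n)$ phases is implicit in Reischuk's sample sort~\cite{Reischuk85}, which in this model takes two phases per level of recursion. The optimal number is reached by dropping the barrier between the binary searches of one level and the comparisons of the next. A second lower bound shows that deterministic algorithms need exponentially more phases. Figure~\ref{fig:table} shows the results for a fixed number of synchronization steps.

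A different restriction is studied under the name of sorting in rounds. There, all comparisons of a round are fixed before it starts. For fixed $R$, sorting in $R$ rounds takes $n^{1+1/R}$ comparisons up to logarithmic factors~\cite{HaggkvistHell81,Pippenger87}, and randomization does not change the exponent~\cite{AlonAzar88,Boppana89}; see~\cite{Sajith26} for a recent algorithm in this model. A phase of length $T$ can be replaced by $T$ rounds, or by one round of $p2^T$ comparisons, but neither replacement rules out sorting in a single phase with $p=n$ and $T=O(\log n)$. The results below show that neither adaptivity nor randomization alone improves the exponent $1+1/R$ for polylogarithmic time, whereas the two together do.

\begin{figure}
\centering
\begin{tabular}{ll|ccccccc}
\multicolumn{2}{r|}{$r$:} & 0 & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
Largest $p$ for & deterministic & 0 & 1/2 & 2/3 & 3/4 & 4/5 & 5/6 & 6/7\\
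time $O((n/p)\log n)$ & randomized & 0 & 1/2 & 2/3 & 4/5 & 7/8 & 12/13 & 19/20\\
\hline
Smallest $p$ for & deterministic & 2 & 3/2 & 4/3 & 5/4 & 6/5 & 7/6 & 8/7\\
polylogarithmic time & randomized & 2 & 3/2 & 5/4 & 8/7 & 13/12 & 21/20 & 34/33\\
\end{tabular}
\caption{Sorting with $r$ synchronization steps when only comparisons are charged. An entry $e$ means that the threshold is $p=n^e$, up to a polylogarithmic factor (Theorems~\ref{thm:rand} and~\ref{thm:det}).}
\label{fig:table}
\end{figure}

\section{The sorting algorithm}
\label{sec:alg}

Let $n$ keys be given, with $n$ sufficiently large. The keys are assumed distinct; breaking ties by input position makes every algorithm below stable. Logarithms are to base $2$ unless indicated.

An algorithm with $r$ \emph{synchronization steps} has $R=r+1$ \emph{phases}. In a phase, each of $p$ processors makes a sequence of comparisons. Its next comparison may depend on its own results in this phase and on all results of all earlier phases. The \emph{length} of a phase is the largest number of comparisons made in it by one processor, and the \emph{time} is the sum of the lengths. The output is a function of all results. A randomized algorithm has shared random bits, always keeps within its bounds on time and phases, and must for each input produce the correct order with probability at least $1/2$.

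Fix an integer $t\geq 2$ such that $W=pt\geq n$. For a pair of reals $(a,b)$ with $0<a\leq b\leq n$ define two \emph{moves},
\begin{displaymath}
\mbox{search:}\quad (a,b)\mapsto\Bigl(\frac{ab}{W},\,a\Bigr),
\qquad
\mbox{block:}\quad (a,b)\mapsto\Bigl(\frac{ab}{Wt},\,b\Bigr).
\end{displaymath}
Both lead to pairs of the same kind, and neither increases the first component. Let $\rho(n,p,t)$ be the least number of moves leading from $(n,n)$ to a pair with first component at most $1$. A block move at least halves this component, so $\rho(n,p,t)\leq\ceiling{\log n}$. It will turn out that $\rho$ is essentially the number of phases needed to sort in time $t$.

Number the keys in random order. The \emph{sample} $S(a)$ consists of the first $\floor{a}$ keys if $a>1$, and is empty otherwise. It divides the remaining keys into $|S(a)|+1$ \emph{buckets} according to their rank in $S(a)$.

\begin{observation}
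\label{obs:buckets}
Let $0<u\leq a\leq b\leq n$. With probability at least $1-n^{-2}$, no bucket of $S(u)$ contains more than $6(a/u)\ln n$ keys of $S(a)$. The expected number of pairs in $S(a)\times S(b)$ that lie in a common bucket of $S(u)$ is at most $a+2ab/u$.
\end{observation}

Both claims are trivial for $u\leq 1$. Otherwise $S(u)$ is a random subset of $S(a)$ of size $s=\floor{u}\geq u/2$. It misses $k$ given keys with probability at most $e^{-ks/a}$, and there are at most $n$ runs of $k$ keys that are consecutive in the sorted $S(a)$. This gives the first claim. Two different keys outside $S(u)$ share a bucket if they are neighbors in a random order of $s+2$ keys. This has probability $2/(s+2)\leq 2/u$, which gives the second.

Say that the pair $(a,b)$ is \emph{established} when the rank in $S(a)$ of every key of $S(b)$ is known. In particular, $S(a)$ is then sorted. Pairs with $a\leq 1$ are established from the start, and establishing $(n,n)$ sorts the input. The algorithm follows a shortest sequence of moves backwards, and establishes each pair $(a,b)$ in one phase by one of the following steps:

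\begin{enumerate}
\item
\emph{Search step}, when $(u,a)$ is established and $ab/u\leq W$. Let $q=\ceiling{a/u}$, and create $q$ tasks for each key $x$ of $S(b)\setminus S(u)$. The $i$th of these tasks does the following:
\begin{enumerate}
\item Find the bucket of $x$ by binary search in $S(u)$.
\item List the keys of $S(a)$ in this bucket by their numbers, and compare $x$ with those whose position in the list is $i$ modulo $q$.
\end{enumerate}
\item
\emph{Block step}, when $(v,b)$ is established, $v\leq a$ and $ab/v\leq Wt$. In each bucket of $S(v)$, cut the keys of $S(a)$ into as few blocks of at most $t$ keys as possible, and do the same for the keys of $S(b)$. For each pair of blocks in a bucket, one of either kind, create a task that sorts their union.
\end{enumerate}

Either step determines the order between each key of $S(b)$ and all keys of $S(a)$ in its bucket. All other relations between $S(b)$ and $S(a)$ follow by transitivity, so $(a,b)$ becomes established. The $q$ tasks of a key all repeat the same binary search, and this repetition saves a synchronization step. For instance, with $W=n^{5/4}$, three search steps lead from $(1,n^{1/2})$ through $(n^{1/2},n^{3/4})$ and $(n^{3/4},n)$ to $(n,n)$.

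A search step has at most $bq\leq 2W$ tasks, that is, $2t$ per processor. By Observation~\ref{obs:buckets}, with probability at least $1-n^{-2}$ each takes $O(\log n)$ comparisons. In a block step, a bucket with $m$ keys of $S(a)$ and $m'\geq m$ keys of $S(b)$ gives tasks of total size at most $\ceiling{m/t}m'+\ceiling{m'/t}m\leq 2mm'/t+2m'$. By Observation~\ref{obs:buckets}, the sum over all buckets has expectation $O(W)$. The task sizes are known when the phase begins and are at most $2t$. A greedy assignment therefore gives a phase of expected length $O(t\log\min\{t,n\})$. Applying Markov's inequality to the total length of the block steps, and stopping the algorithm when it exceeds its time bound, gives:

\begin{theorem}
\label{thm:upper}
Let $t\geq 2$ be an integer with $pt\geq n$. When only comparisons are charged, a randomized algorithm with $p$ processors sorts $n$ keys in $R=\rho(n,p,t)$ phases and $O(Rt\log n)$ time.
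\end{theorem}

\section{The lower bound}

It is shown next that no algorithm can do much better than combining these two steps. Let the keys be independent and uniform in $[0,1)$. By fixing the random bits it suffices to consider a deterministic algorithm, with $R$ phases and time at most $T$. If $pT<n$ it has at most $2^n$ possible outputs and almost always fails, so assume $pT\geq n$. Let $t=\ceiling{T\log^5 n}$, and suppose that $R<\rho(n,p,t)$. Then $R\leq\log n$, and every pair reached from $(n,n)$ by at most $R$ moves has first component greater than $1$.

For $1<a\leq n$, divide $[0,1)$ into $2^k$ equal intervals, where $2^k$ is the largest power of two not exceeding $\max\{1,a/16\}$. These are the \emph{$a$-cells}. Their length $\ell(a)$ satisfies
\begin{displaymath}
1/a\leq\ell(a)\leq 32/a .
\end{displaymath}
For $a\leq b$ the $b$-cells subdivide the $a$-cells, and there are at most $\log n$ different divisions. A key is \emph{$a$-hidden after phase $j$} if in the first $j$ phases it has not been compared with any key in its own $a$-cell.

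\begin{observation}
\label{obs:box}
Let $1<v\leq u\leq n$. After phase $j$, disclose for each key its $v$-cell if it is $v$-hidden, otherwise its $u$-cell if it is $u$-hidden, and otherwise its value. Disclose also which case applies. This information determines the first $j$ phases. Conditioned on it, the keys of the first two kinds are independent and uniform in their disclosed cells.
\end{observation}

For the proof, move the keys arbitrarily within their disclosed cells, and consider a comparison of the original run. If one of its keys is $v$-hidden, the two keys lie in different $v$-cells, and all $v$-cells are preserved. If neither is $v$-hidden, both keep their $u$-cells. Then either these cells differ, or both values have been disclosed. In each case the outcome is unchanged, so by induction the first $j$ phases are unchanged. The same case distinction shows that a compared pair shares a $v$-cell, or a $u$-cell, after the move exactly if it did so before. The disclosed information is therefore also unchanged. Thus the inputs with given disclosed information form the full product of the disclosed cells and values, which proves the observation.

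An algorithm can always learn the exact order in some small parts of $[0,1)$. Progress is therefore measured at a typical place. Let $z$ be uniform in $[0,1)$ and independent of the keys, and define the event
\begin{displaymath}
E_j(a,b):\quad\mbox{the $b$-cell of $z$ contains a key that is not $a$-hidden after phase $j$.}
\end{displaymath}
This event corresponds to $(a,b)$ being established. For $0\leq j\leq R$, let $P_j$ be the set of pairs reached from $(n,n)$ by exactly $R-j$ moves. Let $E_j$ be the union of the events $E_j(a,b)$ with $(a,b)\in P_j$. At most $\log^2 n$ of these events are different, and $E_0$ never occurs.

\begin{observation}
\label{obs:step}
For $0\leq j<R$ and $(a,b)\in P_{j+1}$, the probability that $E_{j+1}(a,b)$ occurs but $E_j$ does not is $O(1/\log^4 n)$.
\end{observation}

Let $u=ab/(pt)$ and $v=u/t$. Then $1<v\leq u\leq a\leq b$, and both $(u,a)$ and $(v,b)$ belong to $P_j$. A processor \emph{touches} the keys that occur in its comparisons. Call an ordered pair $(x,y)$ of different keys \emph{critical} if
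\begin{itemize}
\item $x$ is $v$-hidden and $y$ is $u$-hidden after phase $j$,
\item $x$ and $y$ lie in the same $a$-cell, and
\item some processor touches both in phase $j+1$.
\end{itemize}

Suppose that $E_{j+1}(a,b)$ occurs but $E_j$ does not. Then some key $x$ in the $b$-cell of $z$ has been compared with a key $y$ in the $a$-cell of $z$. Since $E_j(v,b)$ fails, $x$ is $v$-hidden after phase $j$, so the comparison was made in phase $j+1$. Since $E_j(u,a)$ fails, $y$ is $u$-hidden after phase $j$. Hence $(x,y)$ is critical. Being critical does not depend on $z$, so the probability in question is at most $\ell(b)$ times the expected number of critical pairs.

To count these pairs, condition on the information of Observation~\ref{obs:box}, and follow a single processor through phase $j+1$. It touches at most $2T$ keys. Reveal the value of each key when the processor first touches it. The choice of this key depends only on what has been disclosed and revealed before, so the key is still uniform in its disclosed cell.

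If $x$ is revealed after $y$, it falls into the $a$-cell of $y$ with probability at most $\ell(a)/\ell(v)$. Such pairs contribute at most $2T^2\ell(a)/\ell(v)$ in expectation.

For the pairs in which $y$ is revealed after $x$, let $H$ be the largest number of $v$-hidden keys touched by the processor that lie in one $u$-cell. Each $v$-hidden key, when revealed, falls into a given $u$-cell with probability at most $\pi=\ell(u)/\ell(v)$. There are at most $n$ such cells, so $\mathrm{E}[2^H]\leq n(1+\pi)^{2T}$, and by convexity
\begin{displaymath}
\mathrm{E}[H]\leq\log n+3T\,\ell(u)/\ell(v).
\end{displaymath}
A newly revealed $u$-hidden key $y$ is uniform in a union of $u$-cells. The expected number of earlier, $v$-hidden keys in its $a$-cell is thus at most $\ell(a)/\ell(u)$ times the current value of $H$, which never exceeds the final value. These pairs contribute at most $2T\,\mathrm{E}[H]\,\ell(a)/\ell(u)$.

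Summing over the processors, the probability is at most
\begin{displaymath}
p\,\ell(a)\ell(b)\Bigl(\frac{8T^2}{\ell(v)}+\frac{2T\log n}{\ell(u)}\Bigr)
\leq\frac{1024\,p}{ab}\bigl(8T^2v+2Tu\log n\bigr)
=1024\Bigl(\frac{8T^2}{t^2}+\frac{2T\log n}{t}\Bigr).
\end{displaymath}
By the choice of $t$, this proves Observation~\ref{obs:step}.

It follows that $E_R=E_R(n,n)$ has probability $O(R\log^2 n/\log^4 n)=O(1/\log n)$. The number of keys in the $n$-cell of $z$ is binomial with mean at least $16$. By Chebyshev's inequality it is less than $4$ with probability at most $16/169<1/10$. If neither event occurs, the cell contains at least four keys, all $n$-hidden after the last phase. Now apply Observation~\ref{obs:box} with $u=v=n$. Given $z$ and the disclosed information, the output is fixed, whereas the order of these keys is uniformly random. The algorithm therefore succeeds with probability at most $O(1/\log n)+1/10+1/24<1/4$. Summing up:

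\begin{theorem}
\label{thm:lower}
Let $n$ be sufficiently large. A deterministic or randomized comparison algorithm with $p$ processors and time $T$ that sorts a uniformly random permutation of $n$ keys with probability at least $1/4$ has at least $\rho(n,p,\ceiling{T\log^5 n})$ phases.
\end{theorem}

For given $p$ and $R$, let $t^*$ be the least integer $t\geq\max\{2,n/p\}$ with $\rho(n,p,t)\leq R$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the best randomized time with $R$ phases lies between $\Omega(t^*/\log^5 n)$ and $O(t^*\log^2 n)$.

\section{The number of synchronization steps}

Let $F_0=0,F_1=1,\ldots$ be the Fibonacci numbers, let $\varphi=(1+\sqrt5)/2$, and put $D=W/n\geq 1$. Write a pair $(a,b)$ as $(W/c,W/c')$. Initially $(c,c')=(D,D)$. A search move gives $(cc',c)$, a block move gives $(tcc',c')$, and the goal is $c\geq Dn$. After $r+1$ moves, $c$ has the form $D^\alpha t^\beta$ with $1\leq\alpha\leq F_{r+3}$, and search moves alone give $\alpha=F_{r+3}$. Let $\gamma_r$ be the largest possible $\beta$.

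\begin{observation}
\label{obs:gamma}
The numbers $\gamma_0,\gamma_1,\ldots$ are $1,2,3,5,8,13,20,32,51,\ldots$, with $\gamma_r=7F_{r-3}+5F_{r-4}+1$ for $r\geq 4$. In particular, $\gamma_r<F_{r+3}$.
\end{observation}

The exponents $(\beta,\beta')$ of $t$ in $(c,c')$ start at $(0,0)$, and the two moves map them to $(\beta+\beta',\beta)$ and $(\beta+\beta'+1,\beta')$. Both maps are monotone. The undominated pairs after one to five moves are
\begin{displaymath}
(1,0);\quad (2,0),(1,1);\quad (3,1),(2,2);\quad (5,2),(4,3);\quad (8,3),(7,5).
\end{displaymath}
The last two satisfy $\beta'\geq 2$ and $\beta-\beta'\geq 2$, and both moves preserve these conditions. From such a pair, the largest first exponent after $k\geq 1$ further moves is $F_{k+1}\beta+F_k\beta'+1$. This is clear for $k=1$. For $k+1$ moves, beginning with a search move gives the claimed value. Beginning with a block move changes it by $F_{k+1}-F_k(\beta-\beta')$, which is not positive because $F_{k+1}\leq 2F_k$. By the same inequality $(7,5)$ is at least as good as $(8,3)$, and the formula follows. The last claim follows from the first four values and $F_{r+3}=13F_{r-3}+8F_{r-4}$.

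Thus either of $t^{\gamma_r}\geq n$ and $D^{F_{r+3}-1}\geq n$ is sufficient for $\rho(n,p,t)\leq r+1$, and
\begin{equation}
\label{eq:necessary}
D^{F_{r+3}-1}\,t^{\gamma_r}\geq n
\end{equation}
is necessary. Consider an algorithm as in Theorem~\ref{thm:lower} with $T\geq\log n$ and $p\leq 4nT$. For $t=\ceiling{T\log^5 n}$ it holds that $Dt=T^{O(1)}$, and (\ref{eq:necessary}) implies $(Dt)^{F_{r+3}}\geq n$. Hence
\begin{equation}
\label{eq:golden}
r\geq\log_\varphi(\log n/\log T)-O(1).
\end{equation}

When $r$ is not constant, Theorem~\ref{thm:upper} loses a factor $r$ in time. This can be avoided as follows. Let $p\leq n$, $T=(n/p)\log n$ and $V=n/\log n$. Let $R$ be least with $T^{F_R}\geq V$, so that $R\leq\log_\varphi(\log n/\log T)+O(1)$. Put $a_j=V/T^{F_{R-j}}$ for $0\leq j\leq R$. Then $a_0\leq 1<a_1$, and $a_ja_{j+1}/a_{j-1}=V$ for $1\leq j<R$.

\begin{enumerate}
\item
\label{step:search}
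In phase $j$, $1\leq j<R$, establish $(a_j,a_{j+1})$ from $(a_{j-1},a_j)$ by a search step, but with $q=\ceiling{6(a_j/a_{j-1})\ln n}$ tasks per key. In the same phase, rank all $n$ keys in $S(a_{j-1})$ by binary search. For $j\geq 2$, confine every search to the bucket of $S(a_{j-2})$ that was found for the key in the previous phase.
\item
In phase $R$, rank all keys in $S(a_{R-1})$ by binary search.
\item
With $t=\max\{\ceiling{n/p},\ceiling{\sqrt{\log n}}\}$, apply block steps from $(v,n)$ to $(\min\{vt,n\},n)$, starting from $v=a_{R-1}$, until $(n,n)$ is established.
\end{enumerate}

Each phase of Step~\ref{step:search} has $O(V\log n+n)=O(n)$ tasks. With probability at least $1-1/n$ the bucket bound of Observation~\ref{obs:buckets} holds in all these phases, and then each task makes at most one comparison after its search. A search costs $O(\log n)$ comparisons for $j\leq 2$, and $\log(a_{j-1}/a_{j-2})+O(\log\log n)$ for $j\geq 3$. These costs sum to $O(\log n+R\log\log n)=O(\log n)$, so the first $R$ phases take $O(T)$ time. Since $a_{R-1}\geq n/T^2$ and $t^3\geq T$, there are at most six block steps. Each has expected length $O(t\log t)=O(T)$.

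This algorithm and (\ref{eq:golden}) give part (a) of the next theorem. For parts (b) and (c), use Theorem~\ref{thm:upper} with $t=\ceiling{n/p}$ and $t=2$, respectively. The converses follow from Theorem~\ref{thm:lower} and (\ref{eq:necessary}), where $D$ is polylogarithmic in (b) and $t$ is polylogarithmic in (c).

\begin{theorem}
\label{thm:rand}
The following holds for randomized sorting when only comparisons are charged.
\begin{itemize}
\item[(a)] For $p\leq n$ and $T=(n/p)\log n$, the number of synchronization steps necessary and sufficient for time $O(T)$ is $\log_\varphi(\log n/\log T)\pm O(1)$.
\item[(b)] For fixed $r$ and $p\leq n$, time $O((n/p)\log n)$ is possible if $p\leq n^{1-1/\gamma_r}$, and only if $p\leq n^{1-1/\gamma_r}\log^{O(1)}n$.
\item[(c)] For fixed $r$, time $O(\log n)$ is possible if $p\geq n^{1+1/(F_{r+3}-1)}$. Polylogarithmic time requires $p\geq n^{1+1/(F_{r+3}-1)}/\log^{O(1)}n$.
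\end{itemize}
\end{theorem}

\section{The deterministic case}

Binary search in a sorted sample helps only if the sample is spread out among the other keys. Against a deterministic algorithm, an adversary can gather the sample into a few clusters after each phase. The adversary below places keys at nodes of a binary tree, a device known from sequential lower bounds, see, e.g.,~\cite{Brodal96}.

\begin{observation}
\label{obs:det}
For every deterministic sorting algorithm with $p$ processors there is an input on which the lengths $t_1,\ldots,t_R$ of the non-empty phases satisfy
\begin{displaymath}
\log n\leq\sum_{j=1}^R\bigl(\log K_j+\log\log K_j+O(1)\bigr),
\quad\mbox{where}\quad K_j=2+\frac{p}{n}\,t_j^2\log^2(2t_j).
\end{displaymath}
\end{observation}

The adversary maintains an ordered partition of the keys into \emph{classes}. Compared keys are always in different classes, and the results agree with the order of the classes. Progress is measured by the entropy of the class of a uniformly chosen key. This is $0$ at the start. At the end it must be $\log n$, since the order within a class is undetermined.

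For phase $j$, give each key an independent, uniform number in $[0,1)$, and answer comparisons first by class and then by number. After the phase, let the \emph{label} of a key $x$ be the shortest binary prefix of its number that is not shared by any key of its class that was compared with $x$. Split each class by label, and order the parts by the midpoints of the intervals that the labels describe. Compared keys of one class get disjoint intervals, so the new partition has the required properties.

It remains to choose the numbers so that the labels are short. There is an $i\geq 0$ such that the event $2^i\leq t_j<2^{i+1}$ has probability at least $1/((i+1)(i+2))$, because these bounds sum to $1$. In its first $2^{i+1}$ comparisons a processor touches at most $2^{i+2}$ keys. The number of each is independent of the numbers of the keys that it touched before. The expected number of pairs among them that agree in the first $k$ digits is therefore at most $8\cdot 4^i2^{-k}$. When the event occurs, every key with a label longer than $k$ belongs to such a pair. Conditioned on the event, the expected fraction of such keys is thus at most
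\begin{displaymath}
\min\bigl\{1,\ 16(i+1)(i+2)(p/n)4^i2^{-k}\bigr\}.
\end{displaymath}
Summing over $k\geq 0$ shows that for some outcome in the event, the average label length $\mu$ is at most $\log K_j+O(1)$. The adversary takes this outcome. A non-negative integer variable with mean $\mu$ has entropy at most $\log(e(\mu+1))$, and given its length the label has entropy at most $\mu$. The entropy of the class therefore grows by at most $\log K_j+\log\log K_j+O(1)$, which proves the observation.

If $p\leq n$, each term of the sum is $O(\log(2t_j))$. By concavity, time $T$ then implies
\begin{equation}
\label{eq:det}
\log n=O(R\log(2T/R)).
\end{equation}
For $T=O((n/p)\log n)$ and $x=(\log n)/R\geq 1$ this says that $x=O(\log(2xn/p))$, so $x=O(\log(2n/p))$. The algorithm of~\cite{Goodrich99} matches this. For a fixed number $r+1$ of phases and $p,T\leq n^{O(1)}$, the observation gives $pT^2\geq n^{1+1/(r+1)}/\log^{O(1)}n$.

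The latter bound is matched by known forms of $k$-way merge sort, which finish in $r+1$ phases if $k^{r+1}\geq n$. In the first form, $k=\ceiling{n/p}$ and each processor is responsible for $k$ consecutive output positions of a merge. It locates their keys by two selections in $k$ ordered sequences, which take $O(k\log n)$ operations each~\cite{FredericksonJohnson82,Varman91}, and sorts them. In the second form, each key is ranked in each of the $k$ sequences by a separate binary search (cf.~\cite{Preparata78}), for a total of $nk$ searches per phase. Altogether:

\begin{theorem}
\label{thm:det}
The following holds for deterministic sorting when only comparisons are charged.
\begin{itemize}
\item[(a)] For $p\leq n$, the number of phases necessary and sufficient for time $O((n/p)\log n)$ is $\Theta(\log n/\log(2n/p))$.
\item[(b)] For fixed $r$ and $p\leq n$, time $O((n/p)\log n)$ is possible if $p\leq n^{1-1/(r+1)}$, and only if $p\leq n^{1-1/(r+1)}\log^{O(1)}n$.
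\item[(c)] For fixed $r$, time $O(\log n)$ is possible if $p\geq n^{1+1/(r+1)}$. Polylogarithmic time requires $p\geq n^{1+1/(r+1)}/\log^{O(1)}n$.
\end{itemize}
\end{theorem}

\section{Applications and remarks}

The lower bound limits how far merging with a constant number of synchronization steps can be extended from two sequences to many. Suppose that $p\leq n$ processors merge $k\geq 4$ ordered sequences of length $n/k$ in time $T\geq\log k$, possibly with randomization. Let the $i$th keys of all sequences form group $i$. Let each group precede the next, and order each group at random. To sort $k$ randomly ordered keys, use them as a randomly chosen group, and generate the other groups from the random bits. At the start of a phase it is then known which processors will compare two keys of the chosen group, and only these are needed. The expected number of such comparisons is at most $pTk/n\leq kT$, so $4kT$ processors suffice with probability at least $3/4$. The keys are thus sorted with probability at least $1/4$. By (\ref{eq:golden}), the merge algorithm has at least $\log_\varphi(\log k/\log T)-O(1)$ synchronization steps. A constant number is possible only if $k\leq T^{O(1)}$.

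The gap between randomized and deterministic algorithms does not depend on bookkeeping being free. Consider $n$ processors with a shared memory in which writes become visible to other processors at the next synchronization step. Concurrent reads are allowed, and an arbitrary one of several concurrent writes succeeds. Every operation is charged, and keys can only be copied and compared. The task is to arrange the keys in a binary search tree of height $O(\log n)$, after which each key can find its successor on its own. For polylogarithmic time, (\ref{eq:golden}) and (\ref{eq:det}) give lower bounds of $\Omega(\log\log n)$ synchronization steps with randomization and $\Omega(\log n/\log\log n)$ without. The first form of merge sort with $k=\ceiling{\log n}$ attains the second bound.

To attain the first, build a random search tree, as in~\cite{MartelGusfield89}, but many levels at a time. Draw $N=\ceiling{3n\ln n}$ keys independently and uniformly. With probability $1-o(1)$ every key is drawn, and inserting the draws in order, ignoring repetitions, gives a tree of height $O(\log n)$~\cite{Devroye86}. Starting from $u=1$, the tree of the first $u$ draws is extended to that of the first $a=\min\{N,\ceiling{2u^{2/3}N^{1/3}}\}$ draws, until $u=N$. This takes $O(\log\log n)$ stages. With $m=\ceiling{18(a/u)\ln n}$, a stage is as follows:

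\begin{enumerate}
\item
Each new draw searches the current tree. Unless it meets its own key, it reaches an empty child position. It then writes its number to a random entry in each of $\ceiling{3\log n}$ tables of size $2m$ that belong to this position.
\item
Each such draw determines whether an earlier draw in these tables has the same key. If not, it finds the nearest smaller and the nearest larger key among these earlier draws, each represented by its first draw. It becomes a child of the later of those that exist. If neither exists, it takes the empty position.
\end{enumerate}

With probability at least $1-n^{-2}$, the first $u$ draws hit every run of at least $3(n/u)\ln n$ consecutive keys. By a Chernoff bound, no position then receives more than $m$ draws, except with probability $O(n^{-2})$. In each table a draw is then alone in its entry with probability at least $1/2$, so with probability $1-O(1/n)$ every draw is recorded in some table. The second step takes a constant number of phases and $O(m^2\log^2 n)$ operations per draw, by the all-pairs maximum algorithm of~\cite{ShiloachVishkin81}. These operations can be assigned to the processors in advance. Their total is $O(a^3u^{-2}\log^4 n)=O(n\log^5 n)$ per stage. Hence:

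\begin{theorem}
On the above concurrent-write machine with $n$ processors and all operations charged, building a search tree of height $O(\log n)$ by comparisons in $O(\log^6 n)$ time takes $\Theta(\log\log n)$ synchronization steps with randomization, and $\Theta(\log n/\log\log n)$ without. The lower bounds hold for every polylogarithmic time bound.
\end{theorem}

The precise upper bounds of Theorems~\ref{thm:upper} and~\ref{thm:rand} count comparisons only. They are not claimed for machines on which the assignment of tasks, or the placement of the keys in a contiguous array, must be paid for. Algorithms in which processors signal each other between barriers are not covered by the lower bounds.

\end{document}
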